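\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{{\sf F}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\nxn}{{n\times n}}
\newcommand{\so}{\widetilde{O}}
\newcommand{\uh}{\widehat{u}}
\newcommand{\vh}{\widehat{v}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\last}{last}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Simpler Proof of the Existence of\\
Efficient Block Projections over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient block projections underlie fast algorithms for inverting
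sparse matrices and solving sparse integer systems. Eberly, Giesbrecht,
Giorgi, Storjohann and Villard proved that they exist for every
non-singular $n\times n$ matrix and every blocking factor dividing $n$,
over any field with more than $n(n+1)$ elements. Their proof combines
an induction on truncated block Krylov matrices with the Toeplitz
preconditioning theorem of Kaltofen and Saunders.

We give a proof that uses neither. After scaling by powers of one
indeterminate, a vector annihilating the Krylov matrix would produce a
strictly decreasing sequence of $m+1$ integers between $1$ and $m$,
where $m$ is the number of blocks. The leading minors that this argument
needs are made non-zero by avoiding roots of univariate polynomials.
Each of the resulting projections has exactly $n$ non-zero entries.
A short additional degree count shows that a field with more than $2n$
elements suffices.
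\end{abstract}

\section{Introduction}

In 2006, Eberly, Giesbrecht, Giorgi, Storjohann and Villard
\cite{EGGSV06} gave a fast solver for sparse integer linear systems,
subject to a conjecture about block Krylov matrices. Let
$A\in\F^\nxn$ be non-singular over a field $\F$, and let $n=ms$. For
$B\in\F^\nxn$ and $v\in\F^{n\times s}$, write
\[
\KK_k(B,v)=[v,\,Bv,\,\ldots,\,B^{k-1}v].
\]
A triple $(R,\uh,\vh)\in\F^\nxn\times\F^{s\times n}\times\F^{n\times s}$
is an \emph{efficient block projection} for $A$ if
\begin{enumerate}
\item $\KK_m(AR,\vh)$ and $\KK_m((AR)^T,\uh^T)$ are non-singular, and
\item each of $R$, $\uh$, $\uh^T$, $\vh$, $\vh^T$ can be applied to a
vector with $\so(n)$ operations in $\F$.
\end{enumerate}
Here $\so$ suppresses logarithmic factors. The conjecture asserted that
such a triple always exists and can be found quickly. The main theorem
of the same authors' next paper \cite[Theorem~2.1 and
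Corollary~2.3]{EGGSV07} establishes existence when $\#\F>n(n+1)$.

In this paper we give a simpler proof of that theorem. The original
has two steps, and we replace both.

The first step concerns a matrix whose leading $ks\times ks$ minors are
non-zero. It says that, after a generic diagonal scaling on both sides,
a stack of identity matrices generates a non-singular Krylov matrix.
This is proved in \cite{EGGSV07} by induction, carrying rank identities
through a family of truncated matrices and projections. We follow a
single row vector instead, and record which of its blocks contain its
lowest-order term. The argument is the one chain of
inequalities~\eqref{eq:descent}. It also shows that one indeterminate
does the work of $m$.

The second step passes to an arbitrary non-singular matrix. In
\cite{EGGSV07} it rests on a theorem of Kaltofen \& Saunders
\cite{KS91} about multiplication by two triangular Toeplitz matrices,
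and the projections obtained involve a Toeplitz factor and its inverse.
We multiply by a single Vandermonde matrix, for which the required
property follows from one cofactor expansion. Beyond elementary linear
algebra, our proof uses only standard bounds on the zeros of a
polynomial and, for the cost of applying $R$, fast multiplication by a
Vandermonde matrix.

The construction (Theorem~\ref{thm:main}) does not inspect $A$. It
succeeds with probability at least $1/2$ when its parameters are drawn
at random from a set of $4n^2$ non-zero field elements, and $\uh$ and
$\vh$ have $n$ non-zero entries each. In Section~\ref{sec:inv} we check
that it supports the black-box inversion algorithm of \cite{EGGSV07} at
the same cost; we claim no novelty for that algorithm. The Appendix
lowers the field size needed for existence to $\#\F>2n$.

Krylov methods for exact black-box linear algebra go back to Wiedemann
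\cite{Wie86}, and their block form to Coppersmith \cite{Cop94}.
Preconditioners for them, including the butterfly networks also used in
\cite{EGGSV07}, are studied by Chen et al.\ \cite{CEKSTV02}. Casacuberta
\& Kyng \cite{CK21} and Giesbrecht \cite{Gie26} build on the theorem of
\cite{EGGSV07} and refer to that paper for its proof; we know of no
other proof. From \cite{EGGSV07} we keep the stacked identity, the
two-sided scaling, and the similarity that moves the scaling into $R$
and the projections. Substituting powers of one indeterminate and
taking lowest-order terms is a standard device. Lemma~\ref{lem:vand} is
the classical argument that independent functions admit interpolation
points, and Vandermonde multipliers have been used to preserve rank in
\cite{GR08,CKL13}. Our contribution is the descent of
Section~\ref{sec:descent} and the short route from it to the full
theorem.

\section{Sparse block generators from one indeterminate}
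\label{sec:descent}

In this section $\F$ is any field. We divide a vector of length $n=ms$
into $m$ consecutive blocks of length $s$, numbered $1,\ldots,m$. Let
$t$ be an indeterminate, and put
\[
u=\begin{bmatrix}I_s\\ \vdots\\ I_s\end{bmatrix}\in\F^{n\times s},
\qquad
D(a_1,\ldots,a_m)=\diag(a_1I_s,\ldots,a_mI_s),
\qquad
G=D(t,t^2,\ldots,t^m).
\]

\begin{theorem}
\label{thm:descent}
Let $A\in\F^\nxn$ have non-zero leading minors of orders
$s,2s,\ldots,ms$. Then $\KK_m(GAG,u)$ is non-singular over $\F(t)$.
\end{theorem}

\begin{proof}
For a non-zero row vector $w\in\F[t]^{1\times n}$, let $t^e\bar w$ be
its term of lowest degree, so that $0\ne\bar w\in\F^{1\times n}$. Let
$\first(w)$ and $\last(w)$ be the indices of the first and last
non-zero blocks of $\bar w$. We look at the effect of $u$, $G$ and $A$
in turn.
\begin{itemize}
\item[(a)] \emph{If $wu=0$ then $\first(w)<\last(w)$.}
The blocks of $\bar w$ sum to zero, so at least two of them are
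non-zero.

\item[(b)] $\last(wG)\le\first(w)$.
If $k=\first(w)$, then block $k$ of $wG$ has a non-zero term of degree
$e+k$, while all later blocks are divisible by $t^{e+k+1}$.

\item[(c)] $\first(wA)\le\last(w)$.
If $k=\last(w)$, then $\bar w$ is supported on its first $k$ blocks.
The leading $ks\times ks$ submatrix of $A$ is non-singular, so the
first $k$ blocks of $\bar wA$ are not all zero.
\end{itemize}
Let $B=GAG$, which is non-singular. Whenever $w\ne0$ and $wu=0$, we get
from (b), (c), (b) and (a) that
\begin{equation}
\label{eq:descent}
\last(wB)\le\first(wGA)\le\last(wG)\le\first(w)<\last(w).
\end{equation}
If $\KK_m(B,u)$ were singular, some non-zero $w\in\F[t]^{1\times n}$
would satisfy $wB^iu=0$ for $0\le i<m$. Then
\[
m\ge\last(w)>\last(wB)>\cdots>\last(wB^m)\ge1,
\]
which is impossible.
\end{proof}

A polynomial in $\delta_1,\ldots,\delta_m$ that is non-zero at
$\delta_i=t^i$ is non-zero, and $A^T$ has the same leading minors as
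$A$. We thus recover Theorem~2.1 and Corollary~2.2 of \cite{EGGSV07}.

\begin{corollary}
Let $A$ be as in Theorem~\ref{thm:descent}, and let
$\DD=D(\delta_1,\ldots,\delta_m)$ for distinct indeterminates
$\delta_i$. Then $\KK_m(\DD A\DD,u)$ and $\KK_m((\DD A\DD)^T,u)$ are
non-singular over $\F(\delta_1,\ldots,\delta_m)$.
\end{corollary}

\section{Block projections for an arbitrary non-singular matrix}
\label{sec:main}

Now let $A\in\F^\nxn$ be any non-singular matrix. Given
$x_1,\ldots,x_n\in\F$, let $V$ be the Vandermonde matrix whose $j$th
column is $(1,x_j,\ldots,x_j^{n-1})^T$. Both $V$ and $V^T$ can be
applied to a vector with $\so(n)$ operations in $\F$, by fast
multipoint evaluation and its transpose \cite{CKL89,GG13}.

\begin{lemma}
\label{lem:vand}
Let $A$ be non-singular, and choose $x_1,\ldots,x_n$ uniformly and
independently from a set of $q\ge n$ elements of $\F$. Then all leading
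minors of $AV$ are non-zero with probability at least
$(1-(n-1)/q)^n>0$.
\end{lemma}

\begin{proof}
The rows of $A$ are the coefficient vectors of linearly independent
polynomials $f_1,\ldots,f_n$ of degree less than $n$, and
$(AV)_{ij}=f_i(x_j)$. Let $\mu_j$ be the leading minor of order $j$,
with $\mu_0=1$. Suppose $x_1,\ldots,x_{j-1}$ have been chosen and
$\mu_{j-1}\ne0$. Expansion along the last column gives $\mu_j=g(x_j)$,
where $g$ is $\mu_{j-1}f_j$ plus a linear combination of
$f_1,\ldots,f_{j-1}$. Hence $g\ne0$, and at most $n-1$ values of $x_j$
give $\mu_j=0$.
\end{proof}

For $a,b,c\in\F^m$, our projection is
\begin{equation}
\label{eq:triple}
R=VD(a),\qquad \vh=D(b)\,u,\qquad \uh=u^TD(c).
\end{equation}
It meets the cost requirement for all values of the parameters.

\begin{theorem}
\label{thm:main}
Let $A\in\F^\nxn$ be non-singular, let $n=ms$, and let $S$ be a set of
$q>n^2$ non-zero elements of $\F$. Choose the $x_j$ and the entries of
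$a,b,c$ uniformly and independently from $S$. The probability that $R$
is non-singular and \eqref{eq:triple} is an efficient block projection
for $A$ is positive, and is at least $1-n(n+m)/q$.
\end{theorem}

\begin{proof}
Fix $x_1,\ldots,x_n$ such that all leading minors of $C=AV$ are
non-zero. Then $V$ is non-singular, and so is $R$ for every $a\in S^m$.
The product of the two Krylov determinants in question is the polynomial
\[
\Delta(a,b,c)=\det\KK_m\bigl(CD(a),\,D(b)u\bigr)\cdot
\det\KK_m\bigl(D(a)C^T,\,D(c)u\bigr).
\]
Over $\F(t)$, substitute $D(a)=G^2$, $D(b)=G^{-1}$ and $D(c)=G$. The two
matrices become
\[
G^{-1}\KK_m(GCG,u)\qquad\text{and}\qquad G\,\KK_m(GC^TG,u),
\]
so $\Delta\ne0$ by Theorem~\ref{thm:descent}.

In either Krylov matrix, the $k$th block of $s$ columns has degree at
most $k-1$ in $a$ and is linear in $b$ or in $c$. Hence $\Delta$ has
total degree at most $n(m-1)$ in $a$, at most $n$ in $b$, and at most
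$n$ in $c$. Its degree in each variable is less than $q$, so it is
non-zero at some point of $S^{3m}$. By the Schwartz--Zippel lemma
\cite{Sch80,Zip79}, it vanishes on at most a fraction $n(m+1)/q$ of
these points. By Lemma~\ref{lem:vand}, suitable $x_j$ exist, and a
random choice is unsuitable with probability at most $n(n-1)/q$. The
two failure bounds sum to $n(n+m)/q$.
\end{proof}

A field with more than $n(n+1)$ elements has more than $n^2$ non-zero
ones. This gives the existence theorem \cite[Corollary~2.3]{EGGSV07}.

\begin{corollary}
\label{cor:exists}
If $\#\F>n(n+1)$ and $s$ divides $n$, then every non-singular
$A\in\F^\nxn$ has an efficient block projection with blocking factor $s$.
\end{corollary}

\begin{remark}
We have used the definition in \cite{EGGSV06}, which involves $AR$,
whereas \cite{EGGSV07} works with $RA$. For that form, take the triple
\eqref{eq:triple} for $A^T$ and replace it by $(R^T,\vh^T,\uh^T)$. The
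two Krylov matrices are simply exchanged.
\end{remark}

\section{Application to black-box matrix inversion}
\label{sec:inv}

The proof of the main theorem is complete. We now verify that the
inversion algorithm of \cite[\S\S3--4]{EGGSV07} runs with the projection
\eqref{eq:triple}. Suppose the random choice in Theorem~\ref{thm:main}
has succeeded, and put
\[
B=AR,\qquad K_r=\KK_m(B,\vh),\qquad K_\ell=\KK_m(B^T,\uh^T)^T,
\qquad H=K_\ell BK_r.
\]
Then $H$ is non-singular and block-Hankel, with blocks
$\uh B^{i+j-1}\vh$ for $1\le i,j\le m$, and
\begin{equation}
\label{eq:fact}
A^{-1}=R\,K_r\,H^{-1}K_\ell .
\end{equation}

Let $2\le\omega\le3$ be such that $n\times n$ matrices over $\F$ can be
multiplied with $O(n^\omega)$ operations. As in \cite{EGGSV07}, we use
the following known facts about a non-singular block-Hankel matrix $H$
with $m\times m$ blocks of order $s$. Its inverse is a difference of
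two products, each of a block-triangular Hankel matrix and a
block-triangular Toeplitz matrix, whose blocks are coefficients of
matrix Pad\'e approximants \cite[Theorem~3.1]{LCC90}. These approximants
can be computed with $\so(s^\omega m)$ operations \cite{GJV03}. Each
factor can be applied to an $n\times s$ matrix at the same cost, by
polynomial matrix multiplication \cite{CaKa91}. Thus $H^{-1}$ can be
applied to an $n\times n$ matrix with $\so(s^\omega m^2)$ operations.

To compute $A^{-1}M$ for $M\in\F^\nxn$, we repeat the following steps
until the last one succeeds.

\begin{description}
\item[1. Choosing the projection.]
Draw the parameters of \eqref{eq:triple} from a set of $4n^2$ non-zero
elements. By Theorem~\ref{thm:main}, the choice is good with
probability at least $1/2$.

\item[2. Forming $H$ and $K_\ell M$.]
Compute $B^i\vh$ for $i<2m$ and $B^iM$ for $i<m$, and apply $\uh$ to
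each.

\item[3. Applying $H^{-1}$.]
Compute $N=H^{-1}K_\ell M$. Abandon the trial if this requires a
division by zero or exceeds its operation bound.

\item[4. Applying $RK_r$.]
Split $N$ into blocks $N_0,\ldots,N_{m-1}$ of $s$ rows, and compute
$X=R\sum_i B^i\vh N_i$ by Horner's rule.

\item[5. Checking the result.]
Return $X$ if $AX=M$.
\end{description}

Any output is correct, and by \eqref{eq:fact} the expected number of
trials is at most two. A trial applies each of $A$, $R$, $\uh$ and
$\vh$ to $O(mn)$ vectors. It therefore uses $O(mn)$ products of $A$
with a vector and $\so(mn^2+s^\omega m^2)$ other operations.

Take $s=\lceil n^{1/(\omega-1)}\rceil$, padding $A$ with an identity
block and $M$ with zeros so that $s$ divides the dimension. Then
$mn=O(n^{2-1/(\omega-1)})$, and both $mn^2$ and $s^\omega m^2$ are
$O(n^{3-1/(\omega-1)})$. If $\F$ is too small for Step~1, work in an
extension of degree $O(\log n)$ and apply $A$ coordinatewise in a basis
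over $\F$. This changes the costs by logarithmic factors only. We
obtain Theorem~4.2 and Corollary~4.4 of \cite{EGGSV07}.

\begin{theorem}
Let $\F$ be any field and let $A,M\in\F^\nxn$, with $A$ non-singular. A
Las Vegas algorithm computes $A^{-1}M$, and in particular $A^{-1}$, with
an expected $\so(n^{2-1/(\omega-1)})$ products of $A$ with a vector and
an expected $\so(n^{3-1/(\omega-1)})$ further operations in $\F$.
\end{theorem}

\appendix
\section{Reducing the size of the field}

The degree count in Section~\ref{sec:main} is enough for
Corollary~\ref{cor:exists}. Counting more carefully gives a bound
linear in $n$.

\begin{proposition}
If $\#\F>2n$ and $s$ divides $n$, then every non-singular $A\in\F^\nxn$
has an efficient block projection of the form \eqref{eq:triple} with $R$
non-singular.
\end{proposition}

\begin{proof}
Let $S$ consist of $2n$ non-zero elements of $\F$.
Lemma~\ref{lem:vand} still applies, and $\Delta\ne0$ as in the proof of
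Theorem~\ref{thm:main}. It suffices to show that $\Delta$ has degree
less than $2n$ in each variable. We already know this for the $b_i$ and
the $c_i$.

Let $(B,v)$ be either $(CD(a),D(b)u)$ or $(D(a)C^T,D(c)u)$. Every minor
of $[v,B]$ has degree at most $s$ in $a_i$, since $a_i$ occurs linearly
and is confined to $s$ columns or to $s$ rows. For $1\le k<m$ we have
\[
\KK_{k+1}(B,v)=[v,\,B]\begin{bmatrix}I_s&0\\0&\KK_k(B,v)\end{bmatrix},
\]
and each non-zero maximal minor of the right factor is a maximal minor
of $\KK_k(B,v)$. By the Cauchy--Binet formula, passing from $k$ to
$k+1$ raises the largest degree in $a_i$ of a maximal minor by at most
$s$. As $\KK_1(B,v)=v$ does not involve $a_i$, the degree of $\Delta$
in $a_i$ is at most $2s(m-1)<2n$.
\end{proof}

\end{document}
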